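# Limits of scale invariance for simultaneous confidence bands comparing variance functions of two samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhong and Yang (2020) gave a simultaneous confidence band (SCB) for the log ratio of two variance functions whose width involves neither function. This paper determines how far such invariance can hold uniformly. Two independent samples share an equally spaced design of size $n$, and the log ratio has Hölder smoothness $\beta>1$. The error laws are unknown, with bounded moments of order $2q\ge4$ and no atom at zero. The variance functions are otherwise restricted only by a bound $R$ on the ratio of the largest to the smallest value. Upper bounds are proved for known mean functions, and the lower bounds hold whether or not the means are known. SCBs of vanishing width exist if and only if $\ln R=o(\sqrt n)$. Under bounded kurtosis and polynomial $R$, the minimax width has the order of the classical rate plus $\min\{(R/n)^{1/2},(R/n^2)^{1/5},(R/n^4)^{1/12},\ldots\}$, so it passes through infinitely many phases. The minimax exponent is found for every $q$. The classical rate survives all polynomial $R$ if and only if $2q\ge4\beta+2$.

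**Keywords** Incidental parameters · Mellin transform · Minimax lower bound · Scale invariance · Variance ratio

## 1 Introduction

A simultaneous confidence band (SCB) covers an entire unknown curve with prescribed probability. For a regression curve of smoothness $\beta$, the best uniform accuracy is of order $\rho_n=(\ln n/n)^{\beta/(2\beta+1)}$, see Stone (1982). Cai et al. (2019) constructed SCBs for a variance function under deterministic design, and Zhong and Yang (2020) treated two samples. For equal sample sizes their model is

$$Y_{s,j}=m_s(j/n)+\sigma_s(j/n)\varepsilon_{s,j},\qquad j=1,\ldots,n,\quad s=1,2, \tag{1}$$

and the curve of interest is $\theta=\ln(\sigma_1^2/\sigma_2^2)$. For a given bandwidth, the width of their SCB depends on the unknown parameters only through the two error kurtoses. They call this property location and scale invariance.

Their coverage theorem concerns fixed smooth variance functions. Since $\theta$ is unchanged when both variance functions are multiplied by any common positive function, one may hope for an SCB whose width and coverage are both free of that function. This is possible when the means and error laws are known, because the common factor cancels from the ratio of the two residuals at each design point. We show that it is impossible when the error laws are unknown. We then find the price in terms of the dynamic range $R$, which plays the role of $C_\sigma/c_\sigma$ in their Assumption (A2).

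Minimax theory for variances has mostly concerned rough means and rough designs, see Wang et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026). Kotekal and Kundu (2023) allowed arbitrary variance profiles in one-sample testing. Gao and Han (2020) studied a smooth difference of two rough mean functions. On a common grid their nuisance function cancels at no cost, in contrast to the results below.

The common scales are incidental parameters in the sense of Neyman and Scott (1948). Ratios in paired samples with known error laws were treated by Lindsay (1985) and van der Vaart (1996). With unknown laws, taking logarithms leads to the repeated measurement model of Kotlarski (1967), which is the closest earlier work. Li and Vuong (1998) and Kurisu and Otsu (2022) obtained rates in that model for nonvanishing characteristic functions with prescribed decay. Evdokimov and White (2012) used analyticity to obtain identification in the presence of zeros, and Kato et al. (2021) obtained confidence bands by inverting moment restrictions. Our upper bounds build on these last two ideas. Here the latent variables are arbitrary constants with growing range, and nothing is assumed about characteristic functions. To our knowledge, neither the lower nor the upper bounds were previously available in this setting.

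Section 2 states the results, Section 3 decomposes the error, and Section 4 constructs the SCB. Examples are in Section 5, conclusions in Section 6, and proofs in the Appendix.

## 2 Main result

Fix $\alpha\in(0,1/2)$, $\beta>1$, $M>0$, $q\ge2$ and $\kappa>1$. Let $\mathcal H$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\ldots,\lceil\beta\rceil-1$ are bounded by $M$, the last being Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $M$. For $R\ge1$, let $\mathcal P(R)$ be the set of models (1) satisfying the following assumptions.

(A1) *The mean functions are known, and hence may be taken to be zero.*

(A2) *The two error sequences are independent and each is i.i.d., with $\mathbb E\varepsilon_{s,1}=0$, $\mathbb E\varepsilon_{s,1}^2=1$, $\mathbb E|\varepsilon_{s,1}|^{2q}\le\kappa$ and $\mathbb P(\varepsilon_{s,1}=0)=0$.*

(A3) *The function $\theta$ belongs to $\mathcal H$.*

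(A4) *The function $\sigma_2$ is positive and $\sup\sigma_2^2\le R\inf\sigma_2^2$.*

Assumption (A1) is the oracle setting of Zhong and Yang (2020). As in that paper, the two error laws may differ. The case $q=2$ bounds the kurtoses, which are the quantities that enter their width. The minimax half-width is

$$W_n(R)=\inf\Big\{t:\ \inf_{\mathbb P\in\mathcal P(R)}\mathbb P(\|\hat\theta-\theta\|_\infty\le t)\ge1-\alpha\ \text{ for some estimator }\hat\theta\Big\}.$$

Random widths give no essential advantage. If a band covers $\theta$ and has half-width at most $t$ with probability $1-\alpha$ throughout $\mathcal P(R)$, its midline shows that $W_n(R)\le t$.

Three rates occur. For integers $J\ge1$, put $a_0=0$ and

$$\omega_J=\big(R/n^{2^{J-1}}\big)^{1/(2^{J+1}-J-1)},\qquad a_J=\frac{J2^{J-1}}{2^{J+1}-1}.$$

For $a\ge0$, let $\psi_q(a)$ be the minimum of $p-l$ subject to

$$l\ge0,\qquad p\ge\max(ql,1/2),\qquad (J+1)l-2^J(2p-1)/q\le a\quad\text{for all }J\ge1. \tag{2}$$

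The minimum is attained, since the feasible points with $p-l\le1/2$ form a compact set containing $(l,p)=(0,1/2)$. Finally, put

$$\delta=\min\{1,n^{-1/2}\ln(nR)\},\qquad\lambda=\ln(e/\delta),\qquad\omega_*=(\delta/\lambda)^{1-1/q}.$$

Positive constants $c,C$ may depend on $\alpha,\beta,M,q,\kappa$, and on $J,a,\psi'$ where these occur, but not otherwise on $R$ or $n$. All bounds hold for $n\ge n_0$, where $n_0$ has the same dependence. The symbol $\asymp$ denotes two-sided bounds with such constants.

**Proposition 1** *Under Assumptions (A1)–(A4), $W_n(R)\ge c\rho_n$. Moreover:*

(a) *if $q=2$ and $n^{a_{J-1}}\le R\le n^{a_J}$, then $W_n(R)\ge c\,\omega_J$;*

(b) *for every $a\ge0$, $W_n(n^a)\ge c\,n^{-\psi_q(a)}$;*

(c) *if $\ln R\ge2\ln n\ln\ln n$, then $W_n(R)\ge c\,\omega_*$.*

These bounds hold a fortiori for unknown means. For each $n$, their proofs use finitely many infinitely differentiable variance functions, which can all be multiplied by one small constant. The bounds therefore remain valid if $\sigma_1^2,\sigma_2^2$ must lie in a fixed Hölder ball, provided that no fixed positive lower bound is imposed on them.

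**Proposition 2** *Under Assumptions (A1)–(A4):*

(a) *if $q=2$, then $W_n(R)\le C(\rho_n+\omega_J)$ for every $J\ge1$ and $R\ge1$;*

(b) *for every $a\ge0$ and $\psi'<\psi_q(a)$, $W_n(n^a)\le C(\rho_n+n^{-\psi'})$;*

(c) *for every $R\ge1$, $W_n(R)\le C(\rho_n+\omega_*)$.*

Combining the two propositions gives the main result.

**Theorem 1** *Under Assumptions (A1)–(A4):*

(a) *if $q=2$ and $n^{a_{J-1}}\le R\le n^{a_J}$ for a fixed $J\ge1$, then $W_n(R)\asymp\rho_n+\omega_J$;*

(b) *for every $q\ge2$ and $a\ge0$, $W_n(n^a)=n^{-\min\{\beta/(2\beta+1),\,\psi_q(a)\}+o(1)}$;*

(c) *for every $q\ge2$, if $\ln R\ge2\ln n\ln\ln n$, then $W_n(R)\asymp\rho_n+\omega_*$.*

**Corollary 1** *Under Assumptions (A1)–(A4), for any sequence $R_n\ge1$:*

(a) *$W_n(R_n)\to0$ if and only if $\ln R_n=o(\sqrt n)$;*

(b) *for $q=2$, $W_n(R_n)=O(\rho_n)$ if and only if $R_n=O(n\rho_n^2)$;*

(c) *for $q\ge2\beta+1$, $W_n(R_n)=O(\rho_n)$ if and only if $\ln R_n=O(\sqrt n\,\rho_n^{q/(q-1)}\ln n)$.*

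*Furthermore, $W_n(n^a)=O(\rho_n)$ for all $a\ge0$ if and only if $q\ge2\beta+1$.*

## 3 Error decomposition

Write $\theta_j=\theta(j/n)$, $u_j=\sigma_1^2(j/n)$, $\xi_j=\varepsilon_{1,j}^2$, $\eta_j=\varepsilon_{2,j}^2$, $U_j=Y_{1,j}^2$ and $V_j=Y_{2,j}^2$. Then

$$D_j=\ln(U_j/V_j)=\theta_j+\zeta_j,\qquad\zeta_j=\ln(\xi_j/\eta_j).$$

The $\zeta_j$ are i.i.d., so the $D_j$ reveal $\theta$ up to an additive constant, whatever the value of $R$. That constant is fixed only by the conditions $\mathbb E\xi_1=\mathbb E\eta_1=1$, and recovering it is the difficulty.

Define the Mellin transforms $F(z)=\mathbb E\xi_1^z$ and $G(z)=\mathbb E\eta_1^z$ for $0\le\operatorname{Re}z\le q$. Let $\mathcal M$ be the set of such transforms allowed by (A2). Each member is continuous on the strip, analytic in its interior, and satisfies

$$F(0)=F(1)=1,\qquad|F(z)|\le\kappa,\qquad F(t)\ge1/\kappa\quad(0\le t\le q). \tag{3}$$

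The last bound follows from Jensen's inequality for $t\ge1$, and from $1\le F(t)F(2-t)$ for $t\le1$.

Let $\mathcal O$ be the set of odd $j<n$. For $j\in\mathcal O$, $0<v\le q/2$ and real $y$,

$$\begin{aligned}
\mathbb E\,U_j^ve^{\mathrm iyD_j}&=u_j^ve^{\mathrm iy\theta_j}G(-\mathrm iy)\,F(v+\mathrm iy),\\
\mathbb E\,U_j^ve^{\mathrm iyD_{j+1}}&=u_j^ve^{\mathrm iy\theta_{j+1}}G(-\mathrm iy)\,F(v)F(\mathrm iy).
\end{aligned}\tag{4}$$

Since $|\theta_{j+1}-\theta_j|\le M/n$, comparing these moments gives information about $F$ alone. Put

$$T_v=\sum_{j\in\mathcal O}u_j^v,\qquad r_v=\frac{T_{2v}^{1/2}}{T_v}\in[n^{-1/2},1],\qquad H_v(z)=\frac1{T_v}\sum_{j\in\mathcal O}u_j^ve^{z\theta_j}.$$

The number $r_v$ is the relative noise level at exponent $v$. Given estimators $\hat F,\hat G\in\mathcal M$, let $f=\ln(F/\hat F)$ and $g=\ln(G/\hat G)$ on $[0,q]$. For $0\le\operatorname{Re}z\le q-v$, define

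$$\Phi_v(z)=F(v+z)\hat F(v)\hat F(z)-\hat F(v+z)F(v)F(z),\qquad\Psi_v=H_vG\Phi_v.$$

Both functions are bounded by $C$, and $|\Phi_v(t)|\le C|\Psi_v(t)|$ for real $t$. By (3), $|f(t+v)-f(t)-f(v)|\le C|\Phi_v(t)|$. If $w=1/N$ for a positive integer $N$, telescoping and $f(0)=f(1)=0$ give

$$N|f(w)|\le C\sum_{k=0}^{N-1}|\Phi_w(kw)|\le C\sum_{k=0}^{N-1}|\Psi_w(kw)|. \tag{5}$$

**Proposition 3** *Assume (A1)–(A4). Let $\mathcal V\subset(0,q/2]$ be finite, and let $\mu$ be a probability measure on $\mathbb R$ with $\int|y|\,d\mu\le2q$. With probability at least $1-\alpha$, the estimators of Section 4 satisfy, for all $v\in\mathcal V$,*

$$\inf_{b\in\mathbb R}\|\hat\theta-\theta-b\|_\infty\le C\rho_n, \tag{6}$$

$$\|\hat\theta-\theta\|_\infty\le C\rho_n+Cv^{-1}\{r_v+|f(v)|+|g(v)|\}, \tag{7}$$

$$\int|\Psi_v(\mathrm iy)|\,d\mu(y)\le Cr_v, \tag{8}$$

*and (8) also holds with the samples interchanged in the definition of $\Psi_v$. The constants depend on $\mathcal V$ only through its cardinality, and not on $\mu$ or $R$.*

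The upper bounds follow by carrying (8) from the imaginary axis to the real points in (5). Inequality (6) shows that the shape of $\theta$, which is all that matters for testing proportional variances, is unaffected by $R$.

## 4 Construction of the band

Let $h=\rho_n^{1/\beta}$, $k_n=\lfloor c_0nh\rfloor$ and $\tau=(\ln n/k_n)^{1/2}\asymp\rho_n$, where $c_0$ is a small constant. A block is a set of $k_n$ consecutive indices. For a candidate $(\tilde\theta,\tilde F,\tilde G)\in\mathcal H\times\mathcal M^2$ and a block $I$, let $K_I$ be the empirical distribution function of $\{D_j-\tilde\theta(j/n):j\in I\}$. Define

$$\begin{aligned}
\Gamma_{0,v}&=\sum_{j\in\mathcal O}\big\{U_j^v\tilde G(v)-e^{v\tilde\theta(j/n)}V_j^v\tilde F(v)\big\},\\
\Gamma_{1,v}(y)&=\sum_{j\in\mathcal O}U_j^v\big\{e^{\mathrm iyD_j}\tilde F(v)\tilde F(\mathrm iy)-e^{\mathrm iyD_{j+1}}\tilde F(v+\mathrm iy)\big\}.
\end{aligned}$$

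Define $\Gamma_{2,v}$ like $\Gamma_{1,v}$, with $(V,-D,\tilde G)$ replacing $(U,D,\tilde F)$. Let $S_v=\{\sum_{j\in\mathcal O}(U_j^{2v}+V_j^{2v})\}^{1/2}$. For a large constant $C_0$, a candidate is accepted if

$$K_I(t)\le K_{I'}(t+\rho_n)+2\tau\quad\text{for all }t\text{ and all blocks }I,I', \tag{9}$$

$$|\Gamma_{0,v}|+\int(|\Gamma_{1,v}|+|\Gamma_{2,v}|)\,d\mu<C_0S_v\quad\text{for all }v\in\mathcal V. \tag{10}$$

Fix a sequence dense in $\mathcal H\times\mathcal M^2$ for locally uniform convergence. The estimator $(\hat\theta,\hat F,\hat G)$ is its first accepted member, or its first member if none is accepted. The SCB is centered at $\hat\theta$, with the half-width in Proposition 2. The choices of $\mathcal V$ and $\mu$ are given in the proof of that proposition. The construction serves to establish attainability, and no computational efficiency is claimed.

## 5 Examples

### 5.1 Twice differentiable log ratio

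Take $\beta=2$, the default of Zhong and Yang (2020). Under bounded kurtosis, Theorem 1 gives the following orders, among infinitely many others.

| Dynamic range $R$ | Order of $W_n(R)$ |
|---|---|
| $1$ to $n^{1/5}\ln^{4/5}n$ | $(\ln n/n)^{2/5}$ |
| $n^{1/5}\ln^{4/5}n$ to $n^{1/3}$ | $(R/n)^{1/2}$ |
| $n^{1/3}$ to $n^{4/7}$ | $(R/n^2)^{1/5}$ |
| $n^{4/7}$ to $n^{4/5}$ | $(R/n^4)^{1/12}$ |
| $n^{4/5}$ to $n^{32/31}$ | $(R/n^8)^{1/27}$ |
| $\exp(n^b)$, for fixed $0<b<1/2$ | $n^{b/2-1/4}\ln^{-1/2}n$ |
| $\exp(\sqrt n)$ and above | $1$ |

The order $(\ln n/n)^{2/5}$ survives every polynomial range exactly when $2q\ge10$.

### 5.2 Normal and Student errors

The barrier at $\ln R\asymp\sqrt n$ does not need unusual error laws. Let $Z\sim N(0,1)$, $S\sim\chi^2_{10}/10$, $B$ and $X$ be independent. Here $B$ is one coordinate of a uniform point on the sphere of radius $\sqrt{10}$ in $\mathbb R^{10}$, so that $\sqrt S B\sim N(0,1)$. The variable $X$ has density $(2/\ln R)\sin^2(\pi x/\ln R)$ on $[0,\ln R]$. Generate the pairs $(Y_{1,j},Y_{2,j})$ as independent copies of either

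$$e^{X/2}\big(Z,\ \sqrt S B\big)\qquad\text{or}\qquad e^{X/2}\big(Z/\sqrt S,\ B\big).$$

Given the copies of $X$, the first model has normal errors and variance ratio $1$. The second has standardized $t_{10}$ errors in one sample, bounded errors in the other, and variance ratio $5/4$.

The second pair arises from the first on replacing $X$ by $X-\ln S$. The square root of the density of $X$ has a derivative of $L^2$ norm $\pi/\ln R$. Conditioning on $(Z,S,B)$ therefore bounds the squared Hellinger distance per pair by $\pi^2\mathbb E(\ln S)^2/\ln^2R$. The two data sets are thus within total variation distance $C\sqrt n/\ln R$, and cannot be distinguished when $\ln R\gg\sqrt n$.

## 6 Conclusions

With unknown error laws, no SCB of vanishing width for the variance ratio is valid uniformly over all common scale functions. This is consistent with the theorem of Zhong and Yang (2020), in which the model is fixed as $n$ grows, and it identifies how far their invariance can be extended.

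Three limitations remain. Attainability is proved only for known means. Outside parts (a) and (c) of Theorem 1, the bounds need not match up to constants. Finally, the least favorable error laws put substantial mass very near zero, so a bound on the error densities might improve the exponents. By Section 5.2, it would not remove the barrier at $\ln R\asymp\sqrt n$.

## Appendix

The first lemma is the three-lines inequality of Hirschman (1952), combined with Jensen's inequality; see also Grafakos (2014, Section 1.3).

**Lemma 1** *For $0<t<b$, let $\mu_{t,b}$ be the probability measure with density*

$$\frac{\sin(\pi t/b)}{2(b-t)\{\cosh(\pi y/b)-\cos(\pi t/b)\}},$$

*and let $\mu_{0,b}=\mu_{b,b}$ be the point mass at zero. If $\Psi$ is bounded and continuous on $0\le\operatorname{Re}z\le b$ and analytic inside, then for $0\le t\le b$,*

$$|\Psi(t)|\le\Big(\int|\Psi(\mathrm iy)|\,d\mu_{t,b}\Big)^{1-t/b}\Big(\int|\Psi(b+\mathrm iy)|\,d\mu_{b-t,b}\Big)^{t/b}.$$

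The density is at most $\pi/[2b\{\cosh(\pi y/b)-1\}]$. Using this for $|y|>b$ gives $\int|y|\,d\mu_{t,b}\le2b$. Hence any mixture of these measures with $b\le q$ may be used in Proposition 3.

**Lemma 2** *Let $w_k=q2^{-k}$, $\epsilon>0$ and $L\in\mathbb R$. If $r_{w_k}\ge\epsilon e^{Lw_k}$ for $k=1,\ldots,J$, then*

$$e^{(J+1)L}(n\epsilon^2)^{2^J/q}\le CR.$$

**Proof** Let $\bar u(v)=(T_v/|\mathcal O|)^{1/v}$, so that $|\mathcal O|r_v^2=\{\bar u(2v)/\bar u(v)\}^{2v}$. Put $\gamma_1=1/w_1$, and $\gamma_k=1/(2w_k)$ for $k\ge2$. Since $\bar u(2w_1)^2\le\bar u(w_1)\max_ju_j$, telescoping gives

$$\prod_{k=1}^J(|\mathcal O|r_{w_k}^2)^{\gamma_k}\le\frac{\max_ju_j}{\bar u(w_1)}\cdot\frac{\bar u(w_1)}{\bar u(w_J)}\le e^{2M}R.$$

Now use $|\mathcal O|\ge n/3$, $\sum_k\gamma_k=2^J/q$ and $\sum_k2w_k\gamma_k=J+1$. ∎

For the lower bounds, fix $\nu\in(0,1/4]$ with $(1-\nu)^{-2q}\le\kappa$. Then also $1+3\nu\le\kappa$. Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

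**Lemma 3** *Under each of two specifications $\iota=0,1$, let $X_0,X_1,X_2$ be independent real random variables with*

$$0\le X_0\le\ln R,\qquad X_1\ge0,\quad\mathbb E_\iota e^{qX_1}\le1+3\nu,\qquad X_2\le0,\quad\mathbb P_\iota(X_2=0)\ge(1-\nu)^2.$$

*Let $P_\iota$ be the law of $(X_0+X_1,X_0+X_2)$, and put $\vartheta_\iota=\ln\mathbb E_\iota e^{X_1}-\ln\mathbb E_\iota e^{X_2}$. If $|\vartheta_1-\vartheta_0|\le M$ and $nd_H^2(P_0,P_1)<(1-2\alpha)^2$, then $W_n(R)\ge|\vartheta_1-\vartheta_0|/2$.*

**Proof** Take $n$ independent copies of the triple. With independent fair signs, set

$$Y_{1,j}=\pm e^{(X_{0,j}+X_{1,j}-\vartheta_0)/2},\qquad Y_{2,j}=\pm e^{(X_{0,j}+X_{2,j})/2}.$$

Condition on the $X_{0,j}$, and interpolate them by a smooth function with values in $[0,\ln R]$. The data then follow (1) with $\theta\equiv\vartheta_\iota-\vartheta_0$ and $\varepsilon_{s,j}^2=e^{X_{s,j}}/\mathbb E_\iota e^{X_s}$. The choice of $\nu$ gives (A2), so this model belongs to $\mathcal P(R)$.

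A valid band therefore has coverage at least $1-\alpha$ under both unconditional laws. If its half-width were below $|\vartheta_1-\vartheta_0|/2$, the two coverage events would be disjoint. The total variation distance between the laws would then be at least $1-2\alpha$. But that distance is at most $\sqrt n\,d_H(P_0,P_1)$. ∎

The next construction disguises a large first error as a larger common scale combined with a small second error.

**Lemma 4** *Fix $J\ge1$. Suppose that $L\ge1$ and $(J-1)L\le\ln R\le JL$, and put $B=(e^{(J+1)L}/R)^{q/2^J}$. If $0<\epsilon\le e^{-qL}$ and $n\epsilon^2B\le1$, then $W_n(R)\ge c\,\epsilon e^L$.*

**Proof** Let $d=\ln R-(J-1)L\in[0,L]$. Then $B^{2^J}=e^{q(2L-d)}$ and $1\le B\le e^{qL}$. Define points and weights by

$$t_k=kL,\quad g_k=B^{1-2^k}\quad(0\le k<J),\qquad t_J=\ln R,\quad g_J=Be^{-qL}.$$

The weights sum to a number in $[1,J+1]$. Let $X_0=t_k$ with probability proportional to $g_k$. Let $X_2=-LN_1-dN_2$, where $N_1,N_2$ are independent and $\mathbb P(N_s=k)=(1-\nu)\nu^k$ for $k\ge0$.

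Under specification 0, let $X_1$ equal $L$ with probability $\nu e^{-qL}$, equal $L-d$ with probability $\nu e^{-q(L-d)}$, and equal zero otherwise. Masses at coinciding points are added. Under specification 1, replace $X_1$ by $L$ independently with probability $\nu'\epsilon$, where $\nu'\le\min(\nu,M)$ is a small constant. The displayed conditions of Lemma 3 hold.

Let $Q_k$ be the law of $(t_k+L,t_k+X_2)$, and let $Q=\sum_kg_kQ_k/\sum_kg_k$. Then $P_1=(1-\nu'\epsilon)P_0+\nu'\epsilon Q$. The geometric law is memoryless, so under specification 0 the pair $(X_0+X_1,X_0+X_2)$ has conditional law $Q_k$ given the following events:

- for $k\le J-2$, the event $\{X_0=t_{k+1},\ X_1=0,\ N_1\ge1\}$, of probability at least $cg_{k+1}$;
- for $k=J-1$, the event $\{X_0=t_J,\ X_1=L-d,\ N_2\ge1\}$, of probability at least $cg_Je^{-q(L-d)}$;
- for $k=J$, the event $\{X_0=t_J,\ X_1=L\}$, of probability at least $cg_Je^{-qL}$.

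Thus $P_0$ dominates the corresponding multiple of each $Q_k$. By the Cauchy–Schwarz inequality,

$$\int\Big(\frac{dQ}{dP_0}\Big)^2dP_0\le C\Big\{\sum_{k=0}^{J-2}\frac{g_k^2}{g_{k+1}}+\frac{g_{J-1}^2e^{q(L-d)}}{g_J}+g_Je^{qL}\Big\}=C(J+1)B,$$

because each term in braces equals $B$. The squared Hellinger distance is at most the chi-square divergence, so $nd_H^2(P_0,P_1)\le C\nu'^2$. This is below $(1-2\alpha)^2$ for small $\nu'$.

Finally, $1\le\mathbb E_0e^{X_1}\le3/2$, and hence

$$\vartheta_1-\vartheta_0=\ln\big\{1+\nu'\epsilon(e^L/\mathbb E_0e^{X_1}-1)\big\}\in[\nu'\epsilon e^L/8,\ \nu'].$$

Lemma 3 applies. ∎

**Proof of Proposition 1** The bound $c\rho_n$ follows from the classical bump construction. Take $\sigma_2\equiv1$ and symmetric errors with $\ln\varepsilon_{s,j}^2\sim N(-\varsigma/2,\varsigma)$, where $\varsigma>0$ is small enough for (A2). The $\ln U_j$ then form a Gaussian regression on $\theta$.

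Take $m=\lfloor1/h\rfloor$ disjoint smooth bumps of width $h$ and height $c\rho_n$. For small $c$ they belong to $\mathcal H$. The chi-square divergence of their uniform mixture from the model $\theta=0$ is at most $m^{-1}\exp(Cc^2\ln n)$, which tends to zero for small $c$. The disjointness argument of Lemma 3 gives $W_n(R)\ge c\rho_n/2$.

(a) Apply Lemma 4 with $e^{-L}=\omega_J$ and $\epsilon=\omega_J^2$. Then $n\epsilon^2B=1$. The condition $(J-1)L\le\ln R\le JL$ is equivalent to $n^{a_{J-1}}\le R\le n^{a_J}$, and in this range $L\ge(\ln n)/4$.

(b) Let $(l,p)$ attain the minimum in (2). If $l=0$, then $\psi_q(a)\ge1/2$ and the bound $c\rho_n$ suffices. Otherwise apply Lemma 4 with $L=l\ln n$, $\epsilon=n^{-p}$ and $J=\max(1,\lceil a/l\rceil)$. Its conditions follow from (2).

(c) Put $\epsilon=\nu'\delta/\lambda$ for a small constant $\nu'$, and let $L=1+q^{-1}\ln(\lambda/\delta)$. Then $1\le L\le\lambda\le1+(\ln n)/2$. Let $m=\lceil\ln R/(2\lambda)\rceil$ and $k_0=\lceil\log_2\log_2n\rceil$. The assumption on $R$ gives $(m-1+k_0)L\le\ln R$ for large $n$. Define

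$$g_k=\min(k+1,m-k)^2\quad(0\le k<m),\qquad g_{m-1+k}=2^{1-k-2^k}\quad(1\le k\le k_0),$$

and put $g_{-1}=0$. The last weight is at most $1/n$, and

$$\sum_kg_k\ge\max(1,m^3/12),\qquad\sum_{k=0}^{m-1+k_0}\frac{(g_k-g_{k-1})^2}{g_k}\le9m+\sum_{k\ge1}2^{3-k}\le17m. \tag{11}$$

Let $X_0=kL$ with probability proportional to $g_k$. Independently, let $N_1$ be geometric as in Lemma 4, and let $Z$ be Bernoulli with mean $\epsilon$. Set

$$(X_1,X_2)=(0,\,-LN_1-LZ)\ \text{ for }\iota=0,\qquad(X_1,X_2)=(LZ,\,-LN_1)\ \text{ for }\iota=1.$$

Since $\epsilon e^{qL}=\nu'e^q$, the displayed conditions of Lemma 3 hold for small $\nu'$.

The difference $X_1-X_2=L(N_1+Z)$ has the same law under both specifications. Given this difference, $Z=1$ has probability at most $\epsilon/\nu$. The first coordinate $X_0+X_1$ equals $X_0$ under specification 0 and $X_0+LZ$ under specification 1. Apply $(\sqrt x-\sqrt{x'})^2\le(x-x')^2/x$ on the support of $X_0$, and add the mass of the one point outside that support. By (11),

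$$d_H^2(P_0,P_1)\le\frac{204\,\epsilon^2}{\nu^2m^2}+\frac{\epsilon}{\nu n}\le\frac{C\nu'}n.$$

The last step uses $\epsilon/m\le2\nu'\delta/\ln R\le4\nu'/\sqrt n$. Also

$$\vartheta_1-\vartheta_0=\ln\big(\mathbb Ee^{LZ}\,\mathbb Ee^{-LZ}\big)=\ln\{1+\epsilon(1-\epsilon)e^L(1-e^{-L})^2\}.$$

As $\epsilon e^L=e\nu'\omega_*$, this lies between $c\nu'\omega_*$ and $e\nu'$. Lemma 3 applies for small $\nu'$. ∎

**Proof of Proposition 3** The proof intersects finitely many events, whose number depends only on $|\mathcal V|$. Each can be given probability arbitrarily close to one by enlarging constants and $n_0$. By the Paley–Zygmund and Markov inequalities,

$$\mathbb P(1/2\le\xi_1\le8\kappa)\ge1/(8\kappa), \tag{12}$$

and likewise for $\eta_1$.

*Step 1: some candidate is accepted.* Let $K$ be the distribution function of $\zeta_1$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) bounds by $2e^{-2k\tau^2}$ the probability that the empirical distribution function of $k$ i.i.d. variables deviates anywhere by more than $\tau$. So with probability at least $1-2/n$, the empirical distribution function of the $\zeta_j$ in every block is within $\tau$ of $K$. On this event, (9) holds whenever $\|\tilde\theta-\theta\|_\infty\le\rho_n/2$.

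Now evaluate the three sums in (10) at the true $(\theta,F,G)$. In each sum, the terms are independent and bounded in modulus by $C(U_j^v+V_j^v)$. Their second moments are at most $Cu_j^{2v}$. By (4), their means have modulus at most $C|y|u_j^v/n$, and the means are zero for $\Gamma_{0,v}$.

Fix a large integer $m$. Let $u_*$ be the $m$th largest $u_j$ for $j\in\mathcal O$, and put $b_j=\min(u_j,u_*)^{2v}$ and $T_*=\sum_{j\in\mathcal O}b_j$. The $m$ terms with largest $u_j$ contribute at most $C\sqrt m\,S_v$. The remaining sum has expected modulus at most $C(1+|y|)T_*^{1/2}$.

The variable $\sum_{j\in\mathcal O}b_j1\{\xi_j\ge1/2\}$ is at most $2^qS_v^2$. By (12) its mean is at least $T_*/(8\kappa)$, and its variance is at most $\sum_jb_j^2\le T_*^2/m$. Chebyshev's inequality gives $T_*\le CS_v^2$ with probability at least $1-C/m$.

Markov's inequality now shows that the true triple satisfies (10) with high probability for large $C_0$. The left side of (10) is continuous in the candidate, by dominated convergence. Hence some member of the dense sequence is accepted.

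*Step 2: proof of (6).* Let $\Delta=\hat\theta-\theta$ have range $[b-\gamma,b+\gamma]$, and suppose that $\gamma>\rho_n=h^\beta$. On an interval of length $h$ containing $x$, the Taylor polynomial of $\Delta-b$ at $x$ is bounded by $\gamma+2Mh^\beta$. Markov's inequality for polynomials gives $\|\Delta'\|_\infty\le C_1\gamma/h$, where $C_1$ depends only on $\beta$ and $M$.

Take $c_0=1/(2C_1)$. There are then blocks $I,I'$ on which $\Delta\ge b+\gamma/2$ and $\Delta\le b-\gamma/2$, respectively. By (9), for all $t$,

$$K(t+b+\gamma/2)\le K(t+\rho_n+b-\gamma/2)+4\tau.$$

Thus every half-open interval of length $\gamma-\rho_n\le2M$ has mass at most $4\tau$ under the law of $\zeta_1$. But (12) gives $\mathbb P\{|\zeta_1|\le\ln(16\kappa)\}\ge(8\kappa)^{-2}$. Covering this range by such intervals yields $\gamma-\rho_n\le C\tau$, which proves (6).

*Step 3: proof of (7).* By Markov's inequality, with high probability,

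$$S_v+\Big|\sum_{j\in\mathcal O}u_j^v\{\xi_j^v-F(v)\}\Big|+\Big|\sum_{j\in\mathcal O}u_j^v\{\eta_j^v-G(v)\}\Big|\le CT_{2v}^{1/2}.$$

For some $\bar\Delta$ in the range of $\Delta$, one has $\sum_{j\in\mathcal O}e^{v\hat\theta(j/n)}V_j^v=e^{v\bar\Delta}\sum_{j\in\mathcal O}u_j^v\eta_j^v$. Dividing the bound on $\Gamma_{0,v}$ in (10) by $T_v$ gives

$$|F(v)\hat G(v)-e^{v\bar\Delta}G(v)\hat F(v)|\le Cr_v.$$

Both products are bounded below, by (3) and $|\bar\Delta|\le2M$. Hence $|f(v)-g(v)-v\bar\Delta|\le Cr_v$. Together with (6), this proves (7).

*Step 4: proof of (8).* By (4), the sums $\sum_{j\in\mathcal O}U_j^ve^{\mathrm iyD_j}$ and $\sum_{j\in\mathcal O}U_j^ve^{\mathrm iyD_{j+1}}$ differ from

$$T_vH_v(\mathrm iy)G(-\mathrm iy)F(v+\mathrm iy)\quad\text{and}\quad T_vH_v(\mathrm iy)G(-\mathrm iy)F(v)F(\mathrm iy),$$

respectively, by errors of expected modulus at most $C(1+|y|)T_{2v}^{1/2}$. These errors do not involve the candidate. With high probability, therefore, the accepted candidate satisfies

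$$\int\big|\Gamma_{1,v}(y)-T_vH_v(\mathrm iy)G(-\mathrm iy)\Phi_v(\mathrm iy)\big|\,d\mu\le CT_{2v}^{1/2}.$$

Since $|G(-\mathrm iy)|=|G(\mathrm iy)|$, inequality (8) follows from (10) and $S_v\le CT_{2v}^{1/2}$. Interchanging the samples changes $T_v$ and $T_{2v}$ only by bounded factors, because $|\theta|\le M$. ∎

**Proof of Proposition 2** We work on the event in Proposition 3. Every bound for $f$ below holds for $g$ by symmetry.

(a) Take $\mathcal V=\{1,1/2,\ldots,2^{1-J}\}$. Let $\mu$ be the average of the measures $\mu_{kw,2-w}$ over $w\in\mathcal V$ and integers $0\le k<1/w$. By (8) and Lemma 1,

$$|\Psi_w(kw)|\le Cr_w^{1-kw/(2-w)}\le Cr_w^{1/(2-w)}.$$

Then (5) and (7) give $\|\hat\theta-\theta\|_\infty\le C(\rho_n+\varrho)$, where $\varrho=\min_{w\in\mathcal V}r_w^{1/(2-w)}$. Lemma 2, with $\epsilon=\varrho^2$ and $e^L=1/\varrho$, gives

$$\varrho^{2^{J+1}-J-1}\,n^{2^{J-1}}\le CR.$$

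Thus $\varrho\le C\omega_J$.

(b) Let $\psi_{q,J}(a)$ be the minimum in (2) when only the constraints with indices up to $J$ are kept. By compactness, $\psi_{q,J}(a)\uparrow\psi_q(a)$. Fix $J$ with $\psi_{q,J}(a)>\psi'$.

Put $N=\lceil4\ln(nR)\rceil\asymp\ln n$, $w=1/N$, and

$$\mathcal V=\{w\}\cup\{w_k,\ w_k-w:1\le k\le J\}.$$

The numbers $u_j^w$ agree up to a bounded factor. Hence $r_w\le Cn^{-1/2}$ and $r_{w_k-w}\le Cr_{w_k}$.

Call $w<w_J<\cdots<w_1<q$ the nodes, and set $\bar r_w=n^{-1/2}$, $\bar r_{w_k}=r_{w_k}$ and $\bar r_q=1$. Let $\mu$ be the average of $\mu_{w,1}$ and all measures $\mu_{t-v,v^*-v}$ and $\mu_{v^*-t,v^*-v}$, where $v<v^*$ are nodes and $t\in\{w,2w,\ldots,1\}\cap[v,v^*]$. There are at most $CN$ components, so each component $\mu'$ satisfies (8) with an extra factor $CN$.

Put $\Theta(z)=\Phi_w(z-w)$. Define $\Pi_w=GH_w$, $\Pi_q=1$, and $\Pi_v=\hat FGH_vH_{v-w}$ for $v=w_k$. We claim that, for every node $v$ and component $\mu'$,

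$$\int|\Pi_v(\mathrm iy)\Theta(v+\mathrm iy)|\,d\mu'\le CN\bar r_v. \tag{13}$$

For $v=w$ this follows from (8), and for $v=q$ from boundedness. For $v=w_k$, write $v'=v-w$, $Q=e^f$ and $\Phi_t^\circ=\Phi_t/\hat F(t)$. Expanding both sides verifies

$$\begin{aligned}
\hat F(z)\Phi_w^\circ(z+v')={}&\hat F(z+v')\Phi_v^\circ(z)-Q(w)\hat F(z+v)\Phi_{v'}^\circ(z)\\
&+\{Q(v)-Q(w)Q(v')\}F(z)\hat F(z+v)\hat F(z+v').
\end{aligned}$$

The expression in braces has modulus at most $C|\Psi_{v'}(w)|$. By Lemma 1 with $b=1$, this is at most $C(Nr_v)^{1-w}\le CNr_v$. Multiply the identity at $z=\mathrm iy$ by $GH_vH_{v'}$ and use (8) at $v$ and $v'$. This proves (13).

For nodes $v<v^*$, put $b=v^*-v$ and apply Lemma 1 to $\Theta(v+z)\Pi_v(z)\Pi_{v^*}(b-z)$. Each $\Pi_v$ is bounded on the strip, is bounded below on its real segment, and satisfies $|\Pi_v(-\mathrm iy)|=|\Pi_v(\mathrm iy)|$. For the grid points $t\in[v,v^*]$, (13) therefore gives

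$$|\Theta(t)|\le CN\,\bar r_v^{(v^*-t)/b}\,\bar r_{v^*}^{(t-v)/b}.$$

Thus $|\Theta(t)|\le CNe^{\varphi(t)}$, where $\varphi$ is the lower convex envelope of the points $(v,\ln\bar r_v)$. This envelope is smallest at its left endpoint, so it is nondecreasing. By (5) and (7),

$$\|\hat\theta-\theta\|_\infty\le C\rho_n+CN^2e^{\varphi(1)}.$$

Write a supporting line of $\varphi$ at $1$ as $t\mapsto(lt-p)\ln n$, with $l\ge0$. The nodes $w$ and $q$ give $p\ge1/2$ and $p\ge ql$. The other nodes give $r_{w_k}\ge n^{lw_k-p}$. Applying Lemma 2 for each index up to $J$ shows that $(l,p+C/\ln n)$ satisfies the constraints defining $\psi_{q,J}(a)$. Hence $e^{\varphi(1)}=n^{l-p}\le Cn^{-\psi_{q,J}(a)}$, and (b) follows.

(c) If $\delta=1$, the estimator $\hat\theta=0$ suffices. Otherwise put

$$N=\lceil4\ln(nR)\rceil,\qquad w=1/N,\qquad b=q-1/(2\lambda),\qquad B=e\lambda/\delta.$$

Then $w\le1/(4\lambda)$, $N\asymp\delta\sqrt n$, $b\ge3/2$, $\lambda\le\ln B\le2\lambda$ and $r_w\le Cn^{-1/2}$. Take $\mathcal V=\{w\}$. Let $\mu$ be the mixture of $\mu_{kw,b}$, $0\le k<N$, with weights proportional to $B^{kw/b}$.

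Put $\gamma=N|f(w)|$. Cauchy's estimate gives $|F'|,|\hat F'|\le4\kappa\lambda$ on $b\le\operatorname{Re}z\le b+w$. On the line $\operatorname{Re}z=b$, it follows that

$$|\Psi_w(z)|\le C\{\lambda w+|f(w)|\}\le Cn^{-1/2}B(1+\gamma).$$

Let $I_k=\sqrt n\int|\Psi_w(\mathrm iy)|\,d\mu_{kw,b}$. Since $kw/b\le2/3$, Lemma 1 yields

$$|\Psi_w(kw)|\le Cn^{-1/2}(1+I_k)B^{kw/b}(1+\gamma)^{2/3}.$$

By (8) and the choice of $\mu$,

$$\sum_{k=0}^{N-1}(1+I_k)B^{kw/b}\le C\sum_{k=0}^{N-1}B^{kw/b}\le CN\int_0^1B^{t/b}\,dt\le\frac{CNB^{1/q}}{\lambda}.$$

The last step uses $(1/b-1/q)\ln B\le1$. Now (5) gives $\gamma\le C(1+\gamma)^{2/3}\omega_*$. As $\omega_*\le1$, this implies first $\gamma\le C$, and then $\gamma\le C\omega_*$. Finally $Nr_w\le C\delta\le C\omega_*$, so (7) proves (c). ∎

**Proof of Theorem 1 and Corollary 1** The theorem is immediate from Propositions 1 and 2. Part (a) of the corollary follows from their parts (c).

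Part (b) follows from Theorem 1(a) with $J=1$ and the monotonicity of $W_n$ in $R$, because $\beta>1$ gives $n\rho_n^2=o(n^{1/3})$.

For part (c), $\omega_*=O(\rho_n)$ is equivalent to $\ln(nR_n)=O(\sqrt n\,\rho_n^{q/(q-1)}\ln n)$. When $q\ge2\beta+1$, this threshold is at least $\ln^{3/2}n$, which dominates $\ln n\ln\ln n$. Propositions 1(c) and 2(c) therefore give both directions. In particular, every polynomial range is allowed.

If $q<2\beta+1$, choose $p>1/2$ with $p(1-1/q)<\beta/(2\beta+1)$. The point $(l,p)=(p/q,p)$ satisfies (2) for all large $a$. For such $a$, Proposition 1(b) gives $W_n(n^a)/\rho_n\to\infty$. ∎
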